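# The Oracle Complexity of Online Linear Optimization is $\tilde\Theta(d)$, and $\tilde\Theta(d^2)$ with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear optimization over a set $K\subset\mathbb R^d$ that is accessible only through a linear optimization oracle. The rewards are chosen by an oblivious adversary, and we count the oracle calls over all $T$ rounds. Published algorithms with $\sqrt T$ regret make about $\sqrt T$ calls with full information and about $T$ calls with bandit feedback. We determine the number of calls needed in both models, up to logarithmic factors. With full information, $\tilde O(d)$ calls give the near-optimal regret $\tilde O(\sqrt{dT})$, and $\Omega(d)$ calls are necessary. With bandit feedback, $\tilde O(d^2)$ calls give regret $\tilde O(d^{3/2}\sqrt T)$, and $\Omega(d^2)$ calls are necessary. Both algorithms run in polynomial time. They follow the better of two independently perturbed leaders, and use the resulting surplus to enlarge the perturbation in the direction in which the rewards have just moved. A determinant then bounds how often new leaders are needed.

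## 1 Introduction

Online Linear Optimization (OLO) models repeated decisions over large structured sets, such as paths, matchings and spanning trees. These sets are too large to enumerate, but an offline solver can often optimize a linear function over them. Kalai and Vempala (2005) showed that such a solver suffices for online learning. Since the solver is usually the expensive component, we ask how many times it must be run.

Let $K\subset\mathbb R^d$ be compact. Given $\theta\in\mathbb R^d$, the oracle returns a point $x(\theta)\in\arg\max_{x\in K}\langle\theta,x\rangle$. In round $t\in[T]$, the learner plays $x_t$ and earns $\langle g_t,x_t\rangle$. It then observes $g_t$ (*full information*) or only its own reward (*bandit feedback*).

**Assumption 1 (Oblivious bounded rewards).** The vectors $g_1,\dots,g_T$ are fixed in advance, and $|\langle g_t,x\rangle|\le1$ for all $t$ and all $x\in K$.

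The two performance measures are the total number of oracle calls, $\mathsf{Calls}_T$, and
$$\mathsf{Regret}_T=\max_{x\in K}\sum_{t=1}^T\langle g_t,x\rangle-\mathbb E\sum_{t=1}^T\langle g_t,x_t\rangle .$$

Ito et al. (2019) obtained $\tilde O(\sqrt T)$ bandit regret with $\mathrm{poly}(d,\log T)$ calls for stochastic rewards, but their algorithm for adversarial rewards makes a number of calls linear in $T$. This leaves open whether adversarial rewards need more calls, and what the right power of $d$ is. We show that the answer is $\tilde\Theta(d)$ with full information and $\tilde\Theta(d^2)$ with bandit feedback, once $T$ exceeds a fixed polynomial in $d$.

The main idea is that two perturbed leaders can earn more than the usual analysis requires. If they disagree about the coming rewards, the better of the two beats their average by a margin. If they agree, widening the perturbation along those rewards costs little. In either case the margin pays for the widening. Each widening increases the determinant of the perturbation covariance, which can happen only $\tilde O(d)$ times. With bandit feedback, every widening also requires a new exploration basis, and our lower bound shows that the resulting factor of $d$ is unavoidable.

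### 1.1 Related work

**Oracle-efficient online learning:** Table 1 lists the closest results. The lazy leader of Kalai and Vempala (2005) saves calls by rarely changing its action. Our learner changes its action freely, but among few known points. Hazan et al. (2018) allow approximate oracles, which we do not. The preprint arXiv:2612.28113 obtains near-optimal regret over an explicit list of experts while subscribing to few of them.

| Reference | Feedback | Regret | Total calls | Comments |
|---|---|---|---|---|
| Kalai and Vempala (2005) | Full | $O(\sqrt T)$ | $O(\sqrt T)$ | |
| Hazan et al. (2018) | Full | $\tilde O(\sqrt T)$ | $\tilde O(T)$ | Approximate oracle |
| Hazan et al. (2018) | Bandit | $O(T^{2/3})$ | $\tilde O(T^{2/3})$ | Approximate oracle |
| Ito et al. (2019) | Bandit | $\tilde O(\sqrt T)$ | $\tilde O(T)$ | |
| Ito et al. (2019) | Bandit | $\tilde O(\sqrt T)$ | $\mathrm{polylog}\,T$ | Stochastic rewards |
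| Kim et al. (2025) | Semi-bandit | $\tilde O(\sqrt T)$ | $O(\log\log T)$ | Stochastic rewards |
| **This paper** | Full | $\tilde O(\sqrt{dT})$ | $\tilde O(d)$ | $\Omega(d)$ necessary |
| **This paper** | Bandit | $\tilde O(d^{3/2}\sqrt T)$ | $\tilde O(d^2)$ | $\Omega(d^2)$ necessary |

*Table 1: Regret and oracle calls. The dependence on $d$ is suppressed for earlier work.*

**Regret–oracle tradeoffs:** Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove lower bounds for projection-free learning in the worst case over the dimension. For example, $Q$ calls force regret $\Omega(T/Q^{1/4})$ for Lipschitz convex losses (Aggarwal, 2026). We treat the complementary regime of a horizon that is long relative to $d$.

**Perturbations and potentials:** We use the smoothing analysis of Abernethy et al. (2014). Bhaskara et al. (2023) showed, in a model with probes, that the better of two perturbed leaders compensates for a shift of the cumulative reward. We show that it also pays for a larger covariance. Data-dependent perturbations appear in van Erven et al. (2014), and determinant-triggered updates in Abbasi-Yadkori et al. (2011). Sarkar and Sinha (2026) let a negative regret term pay for lowering a scalar learning rate, whose logarithm helps count constraint violations. Our accounting is a matrix version of that technique.

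## 2 Precursor: Follow the Perturbed Leader

Let $h(\theta)=\max_{x\in K}\langle\theta,x\rangle$. This function is convex, and
$$\langle\theta'-\theta,x(\theta)\rangle\le h(\theta')-h(\theta)\le\langle\theta'-\theta,x(\theta')\rangle. \tag{1}$$
Given a cumulative reward vector $L$ and a matrix $A\succ0$, a *perturbed leader* is $X=x(L+Z)$ with $Z\sim\mathcal N(0,A)$. Let $X'$ be an independent copy, and define
$$\Phi(L,A)=\mathbb E\,h(L+Z),\quad \bar x=\mathbb EX,\quad J=\mathbb E[XZ^\top]A^{-1},\quad S(G)=\mathbb E|\langle G,X-X'\rangle| .$$
By Gaussian integration by parts, $\bar x$ and $J$ are the gradient and Hessian of the convex function $\Phi(\cdot,A)$. In particular, $J\succeq0$. Jensen's inequality gives $\Phi(L,A)\ge h(L)$.

Against a fixed vector $G$, one perturbed leader earns $\langle G,\bar x\rangle$ in expectation. The better of two earns
$$\mathbb E\max\{\langle G,X\rangle,\langle G,X'\rangle\}=\langle G,\bar x\rangle+\tfrac12S(G). \tag{2}$$

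### 2.1 Standard tools

**Fact A** (Cesa-Bianchi and Lugosi, 2006). For two actions with oblivious rewards in $[-1,1]$, anytime Hedge and anytime Exp3 have expected regret $O(\sqrt n)$ after $n$ rounds. Exp3 needs only bandit feedback.

**Fact B** (Borell, 1974). Let $Z$ be a centered Gaussian vector and $U$ a symmetric convex set with $\Pr(Z\in U)\ge2/3$. Then $\Pr(Z\notin rU)\le2^{-r/2}$ for $r\ge1$.

**Fact C** (Pinelis, 1994). Let $W_1,\dots,W_m$ be independent centered vectors in a Euclidean space, with $\|W_t\|\le\beta$ and $\sum_t\mathbb E\|W_t\|^2\le V$. Then
$$\Pr\Big(\max_{k\le m}\Big\|\sum_{t\le k}W_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2\beta r/3}\Big).$$

**Fact D** (Awerbuch and Kleinberg, 2008). For a compact set spanning $\mathbb R^d$, one can find a basis within the set in which all its points have coordinates in $[-2,2]$, using $O(d^2\log(2d))$ linear optimizations.

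## 3 Problem formulation

### 3.1 Model and notation

The horizon $T\ge2$ is known. Between rounds, the learner may call the oracle adaptively. It may play any point in the convex hull of the answers received so far. These are the only points that a black-box learner can certify, since $K$ might consist of those answers alone. Our algorithms play only the answers themselves, so they also apply to combinatorial sets.

We write $\|v\|_M=\sqrt{v^\top Mv}$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. Both algorithms have a parameter $\Lambda\ge4$, and we set
$$c=\frac1{300\sqrt\Lambda},\qquad\varepsilon=2e^{-\Lambda/4}.$$

## 4 The Two-Leader Algorithm

> **Preprocessing:** Using any known bound on the radius of $K$, rescale so that $\|x\|_2\le1$ on $K$. Let $B\ge1$ bound $\|g_t\|_2$ after rescaling. The algorithm does not need $B$.

The algorithm works in epochs and makes two oracle calls in each.

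> **Algorithm 1: Two Leaders**
>
> **Initialize:** $L=0$, $A=I$, $\Lambda=4\log(16T)$.
>
> **In each epoch:**
> 1. Draw two independent perturbed leaders $X,X'$ for $(L,A)$.
> 2. Run a fresh copy of Hedge on $\{X,X'\}$. Let $G$ be the sum of the reward vectors in this epoch. Stop as soon as $\|G\|_{A^{-1}}>c$, or after round $T$.
> 3. Set $L\leftarrow L+G$ and $A\leftarrow A+GG^\top$.

> **Theorem 1.** With full information, Algorithm 1 satisfies
> $$\mathsf{Calls}_T=O\big(d\log T\log(BT)\big),\qquad\mathsf{Regret}_T=O\Big(\sqrt{dT\log T\log(BT)}\Big).$$
> The bound on the calls holds deterministically.

**Tightness of the bounds:** Under Assumption 1, regret $\Omega(\sqrt{dT})$ is unavoidable for $T\ge d$: on the cube, devote $\lfloor T/d\rfloor$ rounds of random signs to each coordinate. The next theorem, proved in Section 7, shows that the number of calls is also nearly optimal. Its other two parts show that both full information and linearity are needed for $\tilde O(d)$ calls.

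> **Theorem 2.** Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $T\ge d^3$. There are a set $K\subset\{-1,0,1\}^d$ and an absolute constant $c_0>0$ with the following property. If a randomized learner has expected regret at most $R$ on every reward sequence, then on some sequence its expected number of calls is at least
> 1. $k/4$, with full information and $R\le T/(4d)$;
> 2. $k^2/4$, with bandit feedback and $R\le c_0T^{2/3}/(d\log T)$;
> 3. $k^2/8$, with full information, concave rewards $\mathrm{conv}K\to[-1,1]$ and $R\le T/(16d)$.

**Observation: Reweighting the past.** Let $G_1,G_2,\dots$ be the sums from the completed epochs. The query $L+Z$ has the law of $\xi+\sum_j(1+\eta_j)G_j$, with independent standard Gaussians $\xi,\eta_j$. Each call therefore solves the offline problem on a randomly reweighted history. The stopping rule takes $O(d^2)$ arithmetic operations per round.

## 5 Proof of Theorem 1

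### 5.1 A Gaussian Comparison Lemma

The first two parts below bound the cost of an update by the surplus in (2). The third part is used in Section 6.

**Lemma 1 (The cost of shifting and widening).** Let $\|G\|_{A^{-1}}\le3c$ and $b=\max_{x,x'\in K}\langle G,x-x'\rangle$. Write $\Phi=\Phi(L,A)$. Then

1. $\Phi(L+G,A+GG^\top)\le\Phi+\langle G,\bar x\rangle+3G^\top JG+\varepsilon b$;
2. $G^\top JG\le S(G)/100+\varepsilon b$;
3. $\langle G,\bar x-y\rangle\le\Phi-\langle L,y\rangle+\varepsilon\,\mathrm{diam}(K)\sqrt{\|L\|_2^2+\mathrm{tr}A}$ for every $y\in\mathrm{conv}K$.

*Proof.* Assume $G\ne0$ and let $\kappa=\|G\|_{A^{-1}}$, so that $\kappa\sqrt\Lambda\le1/100$. The variable $z=G^\top A^{-1}Z/\kappa$ is standard Gaussian, and $Z_\perp=Z-zG/\kappa$ is independent of it. Put
$$\varphi(z)=\mathbb E_{Z_\perp}\langle G,x(L+Z_\perp+zG/\kappa)\rangle .$$
By (1), $\varphi$ is nondecreasing. Its oscillation is at most $b$, and
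$$\mathbb E\varphi=\langle G,\bar x\rangle,\qquad G^\top JG=\kappa\,\mathrm{Cov}(z,\varphi(z)).$$

(1) Let $u\sim\mathcal N(1,1)$ be independent of $Z$. Inequality (1) and a Gaussian change of measure give
$$\Phi(L+G,A+GG^\top)=\mathbb E\,h(L+Z+uG)\le\Phi+\mathbb E[u\,\varphi(z+\kappa u)]=\Phi+\mathbb E[\varphi(z)\rho(z)],$$
where, with $s=1+\kappa z$,
$$\rho(z)=\mathbb E_u\big[ue^{\kappa uz-\kappa^2u^2/2}\big]=\frac{s}{(1+\kappa^2)^{3/2}}\exp\Big(\frac{s^2}{2(1+\kappa^2)}-\frac12\Big).$$
We have $\mathbb E\rho=1$. Also $\rho^2\le e^{2(s^2-1)}=e^{4\kappa z+2\kappa^2z^2}$, so $\mathbb E\rho^2\le2$. For $|z|\le\sqrt\Lambda$ we have $|s|\le1.01$, and hence
$$0\le\rho'(z)\le\kappa(1+s^2)e^{(s^2-1)/2}\le3\kappa .$$
With an independent copy $z'$ of $z$,
$$\mathbb E[\varphi\rho]=\mathbb E\varphi+\tfrac12\mathbb E\big[(\varphi(z)-\varphi(z'))(\rho(z)-\rho(z'))\big].$$
When $|z|,|z'|\le\sqrt\Lambda$, the last product is at most $3\kappa(\varphi(z)-\varphi(z'))(z-z')$, which is nonnegative everywhere. This event therefore contributes at most $3G^\top JG$. Its complement has probability at most $4e^{-\Lambda/2}$, and contributes at most $\varepsilon b$ by Cauchy–Schwarz.

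(2) Splitting at $|z|=\sqrt\Lambda$ gives
$$\kappa\,\mathbb E[z(\varphi-\mathbb E\varphi)]\le\kappa\sqrt\Lambda\,\mathbb E|\varphi-\mathbb E\varphi|+\varepsilon b .$$
By Jensen's inequality, $\mathbb E|\varphi-\mathbb E\varphi|\le S(G)$.

(3) Let $D=h(L+Z)-\langle L+Z,y\rangle$. Then $0\le D\le\mathrm{diam}(K)\|L+Z\|_2$ and $\mathbb ED=\Phi-\langle L,y\rangle$. Integration by parts gives
$$\langle G,\bar x-y\rangle=\kappa\,\mathbb E[zD]\le\kappa\sqrt\Lambda\,\mathbb ED+\kappa\sqrt{\mathbb E[z^2\mathbf 1_{z>\sqrt\Lambda}]\;\mathbb ED^2}.$$
The claim follows from $\mathbb E[z^2\mathbf 1_{z>\sqrt\Lambda}]\le(\sqrt\Lambda+1)e^{-\Lambda/2}$. ∎

### 5.2 Proof of the Oracle Bound

Let $N$ be the number of epochs. Every epoch except possibly the last multiplies $\det A$ by $1+\|G\|_{A^{-1}}^2>1+c^2$. Since $A\preceq(1+B^2T^2)I$ throughout,
$$(N-1)\log(1+c^2)\le d\log(1+B^2T^2).$$
Thus $\mathsf{Calls}_T=2N=O(d\log T\log(BT))$.

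### 5.3 Proof of the Regret Bound

The epoch boundaries depend only on the reward sequence, so they are deterministic. Consider an epoch of length $T_j$, and let $G^-$ be its sum without the last round. Then $\|G^-\|_{A^{-1}}\le c$. By Assumption 1,
$$h(L+Z+uG)\le h(L+Z+uG^-)+|u|.$$
Take $u\sim\mathcal N(1,1)$ and apply parts 1 and 2 of Lemma 1 to $G^-$. Here $b\le2T$, so $4\varepsilon b\le1$, and
$$\Phi(L+G,A+GG^\top)-\Phi(L,A)\le\langle G^-,\bar x\rangle+0.03\,S(G^-)+3 .$$
By (2) and Fact A, the expected reward in the epoch is at least
$$\langle G^-,\bar x\rangle+\tfrac12S(G^-)-O(\sqrt{T_j}).$$
So the increase of $\Phi$ exceeds the expected reward by at most $O(\sqrt{T_j})$.

Initially $\Phi(0,I)\le\sqrt d$, and finally $\Phi\ge h(\sum_tg_t)$. Summing over epochs gives
$$\mathsf{Regret}_T\le\sqrt d+O\Big(\sum_j\sqrt{T_j}\Big)=O(\sqrt d+\sqrt{NT}).\qquad∎$$

## 6 Extension to Bandit Feedback

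With bandit feedback, $G$ must be estimated. An error of covariance $\Gamma$ raises the potential by about $\mathrm{tr}(\Gamma J)$. In each epoch we therefore build an exploration distribution that makes this trace small, while putting little weight on poor actions.

> **Preprocessing:** Two oracle calls optimize over $K-K$. We find its span with $O(d)$ calls, by repeatedly querying a direction orthogonal to all differences and normal vectors found so far, and we work in that span. Apply Fact D to $K-K$, change basis, and move the origin to an oracle answer. Now $0\in K$, $K-K\subset[-2,2]^d$, and each coordinate vector is the difference of a known pair of points. Rewards have the form $o_t+\langle g_t,x\rangle\in[-1,1]$. The offsets $o_t$ do not affect regret, so we omit them when adding up rewards.

Let $\Lambda=C_0\log(dT)$ for a large absolute constant $C_0$, and set
$$\alpha=\frac{c^2}{8d},\quad H=\frac Td,\quad m=\Big\lfloor\frac{c^2H}\Lambda\Big\rfloor,\quad q_0=\frac1{\sqrt H},\quad n=\lceil d\Lambda\rceil,\quad\tau=\sqrt{\frac{40nH}\alpha}.$$
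We may assume $T\ge C_1d^3\Lambda^6$ for a large absolute constant $C_1$. Otherwise any fixed action meets the regret bound below. Under this assumption,
$$m\ge1,\qquad nq_0\le1/4,\qquad2H^{-1/4}\le c/\Lambda. \tag{3}$$

A *design* is a list of pairs $y_i^\pm\in K$ with weights $q_i>0$. We write
$$\delta_i=y_i^+-y_i^-,\quad\bar y_i=\tfrac12(y_i^++y_i^-),\quad Q=\sum_iq_i,\quad M=\sum_iq_i\delta_i\delta_i^\top,$$
and
$$\Gamma=\frac{M^{-1}}{\max\{\mathrm{tr}(A^{-1}M^{-1}),\,1/H\}}.$$
Thus $\mathrm{tr}(A^{-1}\Gamma)\le1$ and $\Gamma\preceq HM^{-1}$.

> **Procedure Design$(L,A)$**
>
> Start with the $d$ basis pairs, each of weight $q_0$, so that $M=q_0I$. Repeat the following trial until $\lceil\Lambda\rceil$ consecutive trials fail.
> 1. Draw $Z\sim\mathcal N(0,A)$ and set $v=\Gamma A^{-1}Z$.
> 2. Compute $y^\pm=x(L\pm v/\alpha)$, $\delta=y^+-y^-$ and $a=\langle v,\delta\rangle$.
> 3. The trial *succeeds* if $a>\tau$ and $\|v\|_{\Gamma^{-1}}^2\le10$. In that case, add the pair with weight $\max\{q_0,\|\delta\|_{M^{-1}}^{-2}\}$, and update $M$ and $\Gamma$.

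> **Algorithm 2: Two Leaders with Exploration**
>
> **Initialize:** $L=0$, $A=I$.
>
> **In each epoch, until $T$ rounds have been played:**
> 1. Set $A\leftarrow A/(1+\alpha)^2$ and run Design$(L,A)$.
> 2. *Idle epoch.* If $\mathrm{tr}(A^{-1}M^{-1})>1/H$, play no round. Take an eigendecomposition $A^{-1/2}\Gamma A^{-1/2}=\sum_i\gamma_iw_iw_i^\top$. With independent random signs $s_i$, set $\hat G=cA^{1/2}\sum_is_i\sqrt{\gamma_i}\,w_i$.
> 3. *Active epoch.* Otherwise, draw fresh perturbed leaders $X,X'$ and start Exp3 on them. In each round:
>    - With probability $q_i$, choose pair $i$ and a random sign $s$. Play $y_i^s$, observe the reward $r$, and set $\hat g_t=2srM^{-1}\delta_i$.
>    - With probability $1-Q$, run one step of Exp3 and set $\hat g_t=0$.
>
>    Let $\hat G$ be the epoch's sum of the $\hat g_t$. Stop when $\|\hat G\|_{A^{-1}}\ge c$, after $m$ rounds, or after round $T$.
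> 4. Set $L\leftarrow L+\hat G$ and $A\leftarrow A+\hat G\hat G^\top$.

> **Theorem 3.** With bandit feedback, Algorithm 2 satisfies
> $$\mathsf{Calls}_T=O\big(d^2\log^4(dT)\big),\qquad\mathsf{Regret}_T=O\big(d^{3/2}\sqrt T\log^3(dT)\big).$$
> The bound on the calls holds deterministically and includes the preprocessing.

### 6.1 Proof of the Oracle Bound

**Size of a design.** In a successful trial,
$$a\le\|v\|_{\Gamma^{-1}}\|\delta\|_\Gamma\le\sqrt{10H}\,\|\delta\|_{M^{-1}}.$$
Hence every pair has either $q_i=q_0$ or
$$q_i\le\frac{10H}{a_i^2}\le\frac{10H}{\tau^2}=\frac\alpha{4n}. \tag{4}$$
Each success at least doubles $\det M$. Since $q_i\le1$ and $\|\delta_i\|_2^2\le4d$, the number $k$ of successes satisfies $2^kq_0^d\le(1+4k)^d$. Thus $k=O(d\log(dT))$, and for large $C_0$ the design has at most $n$ pairs. It costs $O(d\Lambda^2)$ calls. By (3) and (4), $Q\le1/2$.

**Number of epochs.** Since $M\succeq q_0I$, an active epoch has $\|\hat G\|_2\le4m\sqrt d/q_0$. In an idle epoch $\sum_i\gamma_i=1$, so
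$$\|\hat G\|_{A^{-1}}=c,\qquad\|\hat G\|_2^2\le\|\Gamma\|\,\|\hat G\|_{\Gamma^{-1}}^2\le dH/q_0 .$$
In both cases $\|\hat G\|_2\le P$ for some $P=(dT)^{O(1)}$.

Step 1 lowers $\log\det A$ by at most $2d\alpha=c^2/4$. Step 4 never lowers it, and raises it by at least $c^2/2$ in all but $T/m+1$ epochs. After $N$ epochs,
$$\frac{c^2}4N-\frac{c^2}2\Big(\frac Tm+1\Big)\le\log\det A\le d\log(1+NP^2).$$
Since $T/m=O(d\Lambda^2)$, this gives $N=O(d\Lambda^2)$. The total number of calls is $O(d^2\Lambda^4)$.

### 6.2 Two Properties of the Design

By Section 6.1, $\|L\|_2$, $\|A\|$ and $\|\Gamma\|$ are always at most $(dT)^{O(1)}$, with an exponent independent of $C_0$. Call a quantity *negligible* if it is at most $(dT)^{O(1)}e^{-\Omega(\Lambda)}$. For large $C_0$, the negligible terms below add up to at most $1$ per epoch.

Fix the state $(L,A)$ after the shrinking in Step 1, and define
$$\omega=\mathbb E\langle Z,X\rangle=\big(\Phi-h(L)\big)+\big(h(L)-\langle L,\bar x\rangle\big). \tag{5}$$
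Both terms on the right are nonnegative. By (1), the potential before the shrinking satisfies
$$\Phi_{\rm old}=\mathbb E\,h(L+(1+\alpha)Z)\ge\Phi+\alpha\omega. \tag{6}$$
This gain of $\alpha\omega$ will pay for the terms involving $\omega$ in the next lemma.

**Lemma 2 (The design is accurate and cheap).**

1. The final matrix $\Gamma$ satisfies $\mathbb E\,\mathrm{tr}(\Gamma J)\le\Lambda(\alpha\omega+\tau)$.
2. If $G$ is a sum of at most $m$ reward vectors and $\|G\|_{A^{-1}}\le3c$, then
$$\sum_iq_i\langle G,\bar x-\bar y_i\rangle\le\alpha\omega/4+2\tau .$$

*Proof.* (1) The procedure visits at most $n$ designs. It stops at one whose success probability exceeds $0.2$ with probability at most $n(0.8)^\Lambda$, which is negligible.

Fix the final design. For a fresh $Z$, put $v=\Gamma A^{-1}Z$ and $X=x(L+Z)$. Then
$$\mathbb E\|v\|_{\Gamma^{-1}}^2\le1,\qquad\mathrm{tr}(\Gamma J)=\mathbb E\langle v,X\rangle\le(dT)^{O(1)}.$$
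So the exceptional designs contribute negligibly to the expectation. For any other design, Markov's inequality gives $\Pr(a\le\tau)\ge0.7$.

The function
$$f(Z)=h(L+v/\alpha)+h(L-v/\alpha)-2h(L)$$
is even and convex, and $0\le f\le a/\alpha$ by (1). Hence $\{f\le\tau/\alpha\}$ is a symmetric convex set of probability at least $2/3$. Fact B gives $f(Z/\Lambda)\le\tau/\alpha$ except with probability $2^{-\Lambda/2}$. Since $f(Z/\Lambda)\le\mathrm{diam}(K)\|v\|_2/\alpha$, Cauchy–Schwarz shows that this exception contributes negligibly. By the symmetry of $Z$,
$$\mathbb E\,h\Big(L+\frac v{\alpha\Lambda}\Big)\le h(L)+\frac\tau{2\alpha}+\text{negligible}.$$
On the other hand, $X\in K$ implies
$$\mathbb E\,h\Big(L+\frac v{\alpha\Lambda}\Big)\ge\mathbb E\Big\langle L+\frac v{\alpha\Lambda},X\Big\rangle=\langle L,\bar x\rangle+\frac{\mathrm{tr}(\Gamma J)}{\alpha\Lambda}.$$
Combining these inequalities with (5) proves the claim.

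(2) The pairs of weight $q_0$ contribute at most $2nq_0m\le\tau$. For any other pair, optimality of $y^\pm$ gives
$$2\langle L,\bar y\rangle+a/\alpha=h(L+v/\alpha)+h(L-v/\alpha)\ge2h(L).$$
By (5), $\Phi-\langle L,\bar y\rangle\le\omega+a/\alpha$. Using Lemma 1(3), inequality (4) and $a>\tau$, the pair contributes at most a negligible term plus
$$\frac{10H}{a^2}\Big(\omega+\frac a\alpha\Big)\le\frac{\alpha\omega+\tau}{4n}.$$
Summing over at most $n$ pairs completes the proof. ∎

### 6.3 Proof of the Regret Bound

Condition on the history before an epoch. Let $G$ be the sum of its true reward vectors, with $G=0$ in an idle epoch, and let $W=\hat G-G$.

**The estimation error.** Condition also on the design. In an active epoch the random sign cancels the offset, so
$$\mathbb E\hat g_t=M^{-1}\sum_iq_i\delta_i\delta_i^\top g_t=g_t,\qquad\mathbb E\,\hat g_t\hat g_t^\top\preceq4M^{-1}.$$
Moreover, $\mathrm{tr}(A^{-1}M^{-1})\le1/H$ and $\|\delta_i\|_{M^{-1}}^2\le1/q_0$. Together with (3), these give
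$$\mathbb E\|\hat g_t\|_{A^{-1}}^2\le4/H,\qquad\|\hat g_t\|_{A^{-1}}\le2H^{-1/4}\le c/\Lambda .$$
Thus $\|\hat G\|_{A^{-1}}\le2c$ always. Fact C gives $\|W\|_{A^{-1}}\le c$ except with probability $2e^{-\Lambda/10}$. So the event
$$\mathcal G=\{\|G\|_{A^{-1}}\le3c\}$$
fails with negligible probability. Since $\Gamma=HM^{-1}$ and $4m/H\le c^2$, optional stopping yields
$$\mathbb EW=0,\qquad\mathbb E[W^\top JW]\le c^2\,\mathrm{tr}(\Gamma J). \tag{7}$$
In an idle epoch, $\mathcal G$ holds trivially, and (7) holds because $\hat G$ is centered with covariance $c^2\Gamma$.

**The potential.** Apply Lemma 1(1) to $\hat G$. On $\mathcal G$, use
$$\hat G^\top J\hat G\le2G^\top JG+2W^\top JW$$
and apply Lemma 1(2) to $G$. Off $\mathcal G$, Lemma 1(2) applied to $\hat G$ gives $\hat G^\top J\hat G\le(dT)^{O(1)}$, so that event contributes negligibly. By (7), Lemma 2(1) and $6c^2\Lambda\le1/2$, the potential after Step 4 satisfies
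$$\mathbb E\Phi_{\rm new}\le\Phi+\mathbb E\big[\langle G,\bar x\rangle+0.06\,S(G)\big]+\alpha\omega/2+O(\tau). \tag{8}$$

**The reward.** Given the design, the exploration rounds earn $\mathbb E\sum_iq_i\langle G,\bar y_i\rangle$, by optional stopping. Let $G'$ be the sum of the reward vectors in the Exp3 rounds.

The epoch's length and the set of Exp3 rounds depend only on the design and the exploration randomness. They are independent of $X,X'$ and of the coins of Exp3. Conditioning on them, Fact A shows that Exp3 earns at least
$$\max\{\langle G',X\rangle,\langle G',X'\rangle\}-O(\sqrt m)$$
in expectation. For each fixed $x\in K$, the quantity $\langle G'-(1-Q)G,x\rangle$ is a stopped martingale with at most $m$ bounded increments. Its expected absolute value is therefore $O(\sqrt m)$. Using (2) and $Q\le1/2$, the expected reward in the epoch is at least
$$\mathbb E\Big[\langle G,\bar x\rangle+\tfrac14S(G)-\sum_iq_i\langle G,\bar x-\bar y_i\rangle\Big]-O(\sqrt m).$$
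The last sum is controlled by Lemma 2(2) on $\mathcal G$, and is at most $2m$ otherwise. Hence
$$\mathbb E[\text{reward}]\ge\mathbb E\big[\langle G,\bar x\rangle+\tfrac14S(G)\big]-\alpha\omega/4-O(\tau). \tag{9}$$
This also holds in an idle epoch.

**Summation.** Inequalities (6), (8) and (9) give
$$\mathbb E[\Phi_{\rm new}-\Phi_{\rm old}-\text{reward}]\le O(\tau).$$
The initial potential is at most $2d$. By (7), the final vector $L$ has mean $\sum_tg_t$, so the expected final potential is at least $h(\sum_tg_t)$. There are $O(d\Lambda^2)$ epochs and $\tau=O(\Lambda\sqrt{dT})$. Therefore $\mathsf{Regret}_T=O(d^{3/2}\Lambda^3\sqrt T)$. ∎

## 7 Proof of Theorem 2

### 7.1 A Set on Which Answers Expire

Let $K=\{-1,1\}^k\times\{e_1,\dots,e_k\}$, padded with a zero coordinate if $d$ is odd. Write points of its convex hull as $(y,p)$, and call $i$ the *label* of $(y,e_i)$.

Draw $s\in\{-1,1\}^k$ uniformly. Divide time into $k$ periods of length $\ell=\lfloor T/k\rfloor\ge T/(2k)$, and give zero reward in the leftover rounds. The *base reward* in period $j$ is
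$$\frac1{4k}\sum_{i\le j}s_iy_i .$$
A point of $K$ is *$j$-valid* if $y_i=s_i$ for all $i\le j$. Any other point loses at least $1/(2k)$ of base reward in each round of period $j$.

Let $V_j$ count the $j$-valid answers received before the last action of period $j$. An answer received by then is independent of $s_{j+1},\dots,s_k$. It is therefore $j'$-valid with conditional probability at most $2^{-(j'-j)}$ for $j'\ge j$. Summing this geometric series for each call gives
$$\sum_{j=1}^k\mathbb EV_j\le2\,\mathbb E\,\mathsf{Calls}_T. \tag{10}$$
In every instance below, a single point is optimal in all rounds, so the regret in each round is nonnegative.

### 7.2 Full Information

For part 1, use the base reward. A period with $V_j=0$ costs at least $\ell/(2k)$, so
$$\sum_j\Pr(V_j=0)\le2kR/\ell\le k/2 .$$
Then (10) gives $\mathbb E\,\mathsf{Calls}_T\ge k/4$.

For part 3, subtract $\frac14\|p-\mathbf 1/k\|_1$ from the base reward. If $V_j\le k/2$, at least $k/2$ labels have no valid answer. An action with weight $w$ on invalid answers then has regret at least
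$$\frac w{2k}+\frac14\Big(\frac12-w\Big)_+\ge\frac1{8k}.$$
Thus $\sum_j\Pr(V_j\le k/2)\le8kR/\ell\le k/2$. It follows that $\sum_j\mathbb EV_j\ge k^2/4$, and (10) applies.

### 7.3 Bandit Feedback

We may take $R=c_0T^{2/3}/(d\log T)$. In the *null instance*, add $\zeta_t\sum_ip_i$ to the base reward. The $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables clipped to $[-\frac12,\frac12]$, with $\sigma^2=1/(8\log(100T))$. The probability that any clipping occurs is at most $0.02$.

In *instance $(j,i)$*, also add $\gamma p_i$ during period $j$, where $\gamma=4R/\ell$. For small $c_0$, the condition $T\ge d^3$ gives $\gamma\le1/(4k)$. So Assumption 1 holds in all these instances.

Let $E_{j,i}$ be the event that a $j$-valid answer with label $i$ is received before the last action of period $j$. Observe the interaction until the first of the following happens:

- such an answer is received;
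- the sum of the played weights $p_{t,i}$ in period $j$ exceeds $40kR$;
- period $j$ ends.

Let $F$ be the event that neither of the first two happens.

In instance $(j,i)$, on $F$, every available point loses at least $\gamma$ against $(s,e_i)$ in each round of period $j$. Hence $\Pr_{j,i}(F)\le R/(\gamma\ell)=1/4$.

To compare the two instances, remove the clipping and extend the learner arbitrarily to the additional observations. Given $s$ and the learner's coins, the observations are Gaussian with means differing by $\gamma p_{t,i}$ in period $j$. By the chain rule, the relative entropy between the stopped interactions is at most
$$\frac{(40kR+1)\gamma^2}{2\sigma^2}=O\Big(\frac{(kR+1)k^2R^2\log T}{T^2}\Big)\le0.02$$
for small $c_0$. Pinsker's inequality and the two clipping errors give
$$\Pr\nolimits_0(F)\le0.25+0.1+0.04 .$$

In the null instance, outside $E_{j,i}$, all weight on label $i$ in period $j$ comes from invalid answers. A total weight above $40kR$ then forces regret above $20R$, which has probability at most $0.05$. Therefore $\Pr_0(E_{j,i})\ge1/2$.

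Since $V_j\ge\sum_i\mathbf 1_{E_{j,i}}$, inequality (10) gives $\mathbb E_0\,\mathsf{Calls}_T\ge k^2/4$. In each of the three parts, some fixed reward sequence attains the average. ∎

## 8 Conclusion

Against an oblivious adversary, square-root regret in online linear optimization takes $\tilde\Theta(d)$ oracle calls with full information and $\tilde\Theta(d^2)$ with bandit feedback. Both upper bounds use the advantage of two perturbed leaders over one to pay for a growing covariance.

Two gaps remain. The bounds on the number of calls differ by logarithmic factors. Our bandit regret also exceeds the minimax rate $\tilde\Theta(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012) by a factor of $\sqrt d$. We do not know whether that rate can be reached with $\tilde O(d^2)$ calls.
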